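# Limits of Ranges with Touching Restraints

Claude

*Autonomous unpublished manuscript*

The limits of restricted ranges under uniformly convergent restraints, which may touch, are completely determined for extended Chebyshev spaces on an interval. For polynomials in several variables, limits whose leading coefficients satisfy no affine equation are described by ideals and convex sets. At interior contact points a converse holds under a bound on the number of generators of the ideals, and in the plane this bound is best possible.

Let $X$ be a compact metric space and $V$ an $n$-dimensional space of real continuous functions on $X$, with the maximum norm $\|\cdot\|$. Continuous restraints $\mu_k\le\nu_k$ define the restricted range

$$K_k=\{q\in V:\mu_k\le q\le\nu_k\},\qquad k=0,1,\dots.$$

Fix $\mu_0,\nu_0$ and let $Z=\{x:\mu_0(x)=\nu_0(x)\}$ be their *contact set*. A compact set $C$ is a *limit range* if, for some restraints with $\mu_k\to\mu_0$ and $\nu_k\to\nu_0$ uniformly, the $K_k$ are nonempty and tend to $C$ in the Hausdorff metric. A limit range is a convex subset of $K_0$. By Blaschke's theorem, every such sequence of nonempty ranges has a convergent subsequence.

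Dunham [10] showed that $C$ can be smaller than $K_0$ when the restraints touch, and doubted that this case has a general theory. We ask which sets $C$ occur. On an interval the answer is complete: at each contact point the limit may acquire Hermite conditions and bounds on the next derivative, and nothing else. Theorems 2 and 3 treat several variables.

Recall that $V$ is an *extended Chebyshev space* on an interval $X$ if $V\subset C^{n-1}(X)$ and no nonzero element has $n$ zeros, counting multiplicities. Any $n$ or fewer Hermite conditions are then independent on $V$.

**THEOREM 1.** *Let $V$ be an extended Chebyshev space on a compact interval. A nonempty set $C$ is a limit range if and only if*

$$C=\{q\in K_0:\ q^{(j)}(z_i)=c_{ij}\ (0\le j<m_i),\ \ q^{(m_i)}(z_i)\in G_i;\ \ i=1,\dots,s\}\tag{1}$$

*for some $s\ge0$, distinct $z_i\in Z$, integers $m_i\ge0$ with $\sum m_i\le n-1$, numbers $c_{ij}$, and compact intervals $G_i$, which may be points.*

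*Proof.* Let $C$ be a limit range. We derive (1) in four steps, passing to subsequences freely. The first step is valid for every $V$ and $X$.

*Step 1: nodes.* For $k\ge1$ replace $\mu_k,\nu_k$ by $\mu_k-\eta_k,\nu_k+\eta_k$, where $\eta_k>0$ tends to $0$ so fast that still $K_k\to C$. Then $K_k$ is a convex body, and its centroid $p_k$ lies strictly between the restraints. Assume $p_k\to p\in C$. Subtract $p_k$ from the $k$th restraints, and $p$ from $\mu_0$, $\nu_0$ and $C$. Put

$$w_k=\min(-\mu_k,\nu_k),$$

so that $w_k>0$ for $k\ge1$ and $w_k\to w_0\ge0$ uniformly. Minkowski's centroid inequality $-K_k\subset nK_k$ [14] gives, for $q\in V$ and $k\ge1$,

$$|q|\le w_k\ \Longrightarrow\ q\in K_k\ \Longrightarrow\ |q|\le nw_k.\tag{2}$$

Fix $k\ge1$ and let $V_0=V$. For $i=1,\dots,n$ choose $g_i\in V_{i-1}$ of norm $1$ and $x_i\in X$ to maximize $\lambda_i=g_i(x_i)/w_k(x_i)$, and let $V_i=\{g\in V_{i-1}:g(x_i)=0\}$. Then $\lambda_1\ge\dots\ge\lambda_n>0$. The functions $e_i=g_i/\lambda_i$ form a basis of $V$, with

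$$|e_i|\le w_k,\qquad e_i(x_i)=w_k(x_i),\qquad e_i(x_j)=0\quad(j<i).$$

If $\sum c_ie_i\in K_k$, evaluation at $x_j$ and (2) give $|c_j|\le n+\sum_{i<j}|c_i|$. Hence $|c_j|\le n2^{j-1}$.

Now let $k$ vary. We can assume that $\lambda_i\to\infty$ for $i\le r$ and $\lambda_i\le M$ for $i>r$. Call the points of $Y_k=\{x_1,\dots,x_r\}$ the *nodes*, and let $W_k=V_r$ be the subspace vanishing on them. We can assume that each node converges and that $W_k$ tends to a space $W$ of dimension $n-r$. By construction,

$$|g|\le M\|g\|w_k\quad(g\in W_k),\qquad |g|\le M\|g\|w_0\quad(g\in W).\tag{3}$$

Since $\|e_i\|\to0$ for $i\le r$, we have $C\subset W$. By (2) and (3), $C$ contains a neighborhood of $0$ in $W$. The zeros of $w_0$ consist of $Z$ and a set $S$ on which exactly one of $\mu_0,\nu_0$ vanishes.

*Step 2: local conditions.* Suppose first that $C$ is a point. If $Z\ne\emptyset$, then (1) holds with $s=1$ and $m_1=n-1$. If $Z=\emptyset$, then $K_0=C$. Otherwise the midpoint of two distinct elements of $K_0$ would meet a restraint at no more than $n-1$ points. Adding a small interpolant would put it strictly between the restraints, and a neighborhood of the result would lie in $C$.

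We may therefore assume $r<n$. Let $m(y)$ be the number of nodes tending to $y$. By continuity of divided differences and a count of dimensions,

$$W=\{g\in V:g^{(j)}(y)=0\text{ for all }y\text{ and all }j<m(y)\}.$$

As $r<n$, for each $y$ some $g\in W$ has $g^{(m(y))}(y)\ne0$. Hence (3) forces $m(y)\ge1$ on $Z\cup S$, and this set is finite.

For $z\in Z$ let $Y_{zk}$ be the set of nodes tending to $z$, and $\omega_{zk}$ the monic polynomial with these zeros. Choose $g_k\in W_k$ tending to some $g$ with $g^{(m(z))}(z)\ne0$. Then $g_k(x)=\omega_{zk}(x)\,g_k[Y_{zk},x]$, and the divided difference is bounded away from $0$ for $x$ near $z$ and $k$ large. By (3), on a fixed neighborhood of $z$,

$$|\omega_{zk}(x)|\le M'w_k(x),\qquad |x-z|^{m(z)}\le M'w_0(x).\tag{4}$$

Let $G_z=\{q^{(m(z))}(z):q\in C\}$, a compact interval with $0$ in its interior. Define

$$C'=\{q\in K_0:\ q^{(j)}(z)=0\ (j<m(z)),\ \ q^{(m(z))}(z)\in G_z;\ \ z\in Z\}.$$

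This convex set has the form (1) and contains $C$. Call $q$ *strict* if $\mu_0<q<\nu_0$ off $Z$. It suffices to show that the strict elements of $C'$ are dense in $C'$ and belong to $C$.

*Step 3: density.* Choose $h\in V$ with a zero of multiplicity at least $m(z)$ at each $z\in Z$. On $S$ require $h=1$ where $\mu_0=0$, and $h=-1$ where $\nu_0=0$. These are at most $r$ conditions.

Let $t>0$ be small. Near $Z$, (4) gives $|th|\le w_0/2$. Near $S$, the sign of $h$ puts $th$ strictly between the restraints. Elsewhere $w_0$ is bounded away from $0$. Thus $th$ is a strict element of $C'$, and so is $(1-\theta)q+\theta th$ for $q\in C'$ and $0<\theta\le1$.

*Step 4: gluing.* Let $q\in C'$ be strict. For $z\in Z$ choose $q_z\in C$ with the same $m(z)$th derivative at $z$ as $q$, and choose $q_{zk}\in K_k$ tending to $q_z$.

There are $q_k\in V$ with $q_k\to q$ and $q_k=q_{zk}$ on $Y_{zk}$ for every $z\in Z$. Indeed, these conditions prescribe divided differences of $q_k-q$. The prescribed values tend to $0$, and the functionals tend to independent Hermite functionals. Now

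$$(q_k-q_{zk})(x)=\omega_{zk}(x)\,(q_k-q_{zk})[Y_{zk},x].$$

The last factor converges uniformly to a continuous function vanishing at $z$. Given $\varepsilon>0$, (4) therefore yields an open neighborhood of $z$ on which, for all large $k$,

$$|q_k-q_{zk}|\le\varepsilon w_k.\tag{5}$$

On these neighborhoods $(1+\varepsilon)\mu_k\le q_k\le(1+\varepsilon)\nu_k$. The same holds on their complement for large $k$, because $q$ is strict. Hence $q_k/(1+\varepsilon)\in K_k$, so $q/(1+\varepsilon)\in C$. Letting $\varepsilon\to0$ gives $q\in C$.

Conversely, let $C$ be a nonempty set (1), and let $p\in C$. If $s=0$, use constant sequences of restraints. Otherwise choose for each $i$ a group of $m_i+1$ distinct points tending to $z_i$. Let $\Delta_{ik}$ be $m_i!$ times the divided difference on this group. Let $U_k\subset V$ be the subspace vanishing at the first $m_i$ points of each group, and $T_k$ the orthogonal projection onto $U_k$ for a fixed inner product.

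The $U_k$ tend to the subspace defined by the corresponding homogeneous Hermite conditions. So $p+T_k(q-p)\to q$ uniformly for $q\in C$. For suitable $\eta_k\to0$, all these elements lie in

$$P_k=\{q\in p+U_k:\operatorname{dist}(\Delta_{ik}q,G_i)\le\eta_k,\ i=1,\dots,s\}.$$

On $p+U_k$, the condition on $\Delta_{ik}q$ simply bounds $q$ at the last point of the group. Any accumulation point of elements of $P_k$ satisfies the derivative conditions in (1). The lemma of Appendix 1 now shows that $C$ is a limit range. ∎

*Remark.* Let seminorms $\|\cdot\|_k$ on $C(X)$ tend pointwise to a norm $\|\cdot\|_0$, and let $K_k\to C$. By the theorem of [10], best $\|\cdot\|_k$-approximations to $f$ from $K_k$ have accumulation points, and these are best $\|\cdot\|_0$-approximations from $C$. Different sets $C$ are distinguished by some $f\in V$. Thus (1) lists exactly the limiting approximation problems.

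*Remark.* Step 1 shows that, for every $V$, the affine equations satisfied by a limit range are limits of interpolation conditions. This connects the two kinds of failure exhibited in [10], coalescing nodes and touching restraints.

The closest earlier work concerns whether $C=K_0$. Sufficient conditions are given in [9, 10]. In semi-infinite programming this is the question of lower semicontinuity of the feasible set [11], which Daniilidis, Goberna, López and Lucchetti [8] study for perturbations that preserve feasibility. We know of no earlier description of the other limits. For approximation with fixed restraints, see the survey [6]. The idea of classifying the limits when continuity fails is familiar from obstacle problems in Sobolev spaces [7]. The choice of nodes in Step 1 is a weighted form of the pivoting used in empirical interpolation [1].

EXAMPLE 1. As in [10], let $X=[0,1]$ and $\nu_0(x)=-\mu_0(x)=x$. For quadratics, $K_0$ is the parallelogram of $c_1x+c_2x^2$ with $|c_1|\le1$ and $|c_1+c_2|\le1$. The limit ranges are its nonempty intersections with strips $\alpha\le c_1\le\beta$, together with its points and its closed segments on which $c_1$ is constant. The segment $c_2=0$ is not a limit range.

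Simultaneous restraints on a function and its derivatives are also considered in [10]. These can leave an arbitrary polytope in the limit.

EXAMPLE 2. Let

$$G=\Big\{u\in\mathbb R^s:\sum_{j=0}^{s-1}a_{ij}u_j\le\beta_i,\ i=1,\dots,R\Big\}$$

contain $0$, and put $L=sR$. Restrain polynomials of degree at most $N$, where $N\ge L+s$, by $|q(x)|\le x$ and $|q'(x)|\le x$ on $[0,1]$. We regard $(q,q')$ as one function on two copies of the interval. We claim that the $q\in K_0$ with

$$q'(x)=x^L(u_0+u_1x+\cdots),\qquad(u_0,\dots,u_{s-1})\in G,$$

form a limit range.

For $h\ge0$ let $\omega_h$ be monic of degree $L$, with

$$\int_0^i\omega_h(t)\,t^j\,dt=a_{ij}h^{s-j-1/2}\qquad(1\le i\le R,\ 0\le j<s).$$

A nonzero polynomial for which all these integrals vanish changes sign at least $s$ times in each $(i-1,i)$. Hence $\omega_h$ exists uniquely, and $\omega_0$, a classical Angelesco polynomial, has $L$ simple zeros in $(0,R)$. So does $\omega_h$ for small $h$.

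Impose $q(0)=0$, and $q'(h\xi)=0$ for each zero $\xi$ of $\omega_h$. Then $q'(x)=h^L\omega_h(x/h)u(x)$ for a polynomial $u=\sum u_jx^j$. Here $h^L\omega_h(x/h)\to x^L$ as $h\to0$, and

$$q(hi)=h^{L+s+1/2}\Big(\sum_{j<s}a_{ij}u_j+O(h^{1/2}\|u\|)\Big).$$

Impose also $q(hi)\le h^{L+s+1/2}(\beta_i+h^{1/4})$. The claim follows from Appendix 1 with $h=1/k$.

We now turn to several variables. Let $X\subset\mathbb R^d$ be compact with nonempty interior. Let $\Pi$ be the real polynomials and $V=\Pi_N$ those of degree at most $N$. Write $I(Y)$ for the ideal of polynomials vanishing on a finite set $Y\subset X$, and put $\mathfrak m_z=I(\{z\})$.

An *ideal at $z$* is a proper ideal $I$ containing a power of $\mathfrak m_z$. Its least number of local generators is

$$\gamma(I)=\dim I/\mathfrak m_zI\ \ge d.$$

For ideals of the same finite codimension $r$, write $I_k\to I$ if $I_k\cap\Pi_s\to I\cap\Pi_s$ for every $s\ge r$. An ideal at $z$ is *Hermite* if it is a limit of ideals $I(Y_k)$; compare [3, 5]. In the plane every ideal at an interior point is Hermite (see [3] and Appendix 2). This fails for $d\ge3$ [12].

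For $d=1$ and $I=\mathfrak m_z^m$, the class $[q]_z$ of $q\in I$ in $I/\mathfrak m_zI$ amounts to $q^{(m)}(z)$. The analogue of (1) is therefore

$$C=\{q\in K_0:\ q-p\in I_z,\ \ [q-p]_z\in G_z;\ \ z\in Z\},\tag{6}$$

where $p\in\Pi_N$, $I_z$ is an ideal at $z$, and $G_z\subset I_z/\mathfrak m_zI_z$ is closed and convex.

**THEOREM 2.** *Let $C\subset\Pi_N$ be a limit range on which the coefficients of degree $N$ satisfy no nontrivial affine equation. Then $Z$ is finite and $C$ has the form (6), where the $I_z$ are Hermite, $\Pi_N+\bigcap I_z=\Pi$, and the $G_z$ are convex bodies.*

*Proof.* Perform Step 1. The hypothesis says that $W+\Pi_{N-1}=\Pi_N$. Split the nodes into groups $Y_{yk}$ according to their limits $y$. By Lemma 2 of Appendix 2, we can assume that $I(Y_{yk})$ tends to a Hermite ideal $I_y$ at $y$. Then $I(Y_k)\to I=\bigcap_yI_y$, and $W\subset I$.

For each monomial of degree $N$ choose a convergent sequence of elements of $W_k$ having it as leading form. Division by these elements, or by their limits, lowers the degree of any polynomial to at most $N$. On each $\Pi_s$ the quotients and remainder are given by linear maps bounded uniformly in $k$.

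It follows that $\Pi_N+I=\Pi$. So $I\cap\Pi_N=W$ by dimension, and $W$ generates $I$. By (3), each point of $Z\cup S$ is a zero of $I$, and hence one of the finitely many $y$.

Let $f_{jk}$ be a basis of $W_k$, of norm $1$, tending to a basis $f_j$ of $W$. Suppose $F_k\in I(Y_k)$ have bounded degree and tend to $F=\sum a_jf_j$, with $a_j\in\Pi$. Apply the division to $F_k-\sum a_jf_{jk}$. The quotients tend to $0$, and the remainder lies in $W_k$ and tends to $0$. By (3), uniformly on $X$,

$$|F_k|\le M\Big(\sum|a_j|+o(1)\Big)w_k.\tag{7}$$

For $z\in Z$ let $\pi_{zk}(x)=\prod|x-x_i|^2$, the product being over the nodes not in $Y_{zk}$. Its limit $\pi_z$ satisfies $\pi_z(z)\ne0$ and $\pi_zI_z\subset I$. As $W$ generates $I$, it maps onto $I_z/\mathfrak m_zI_z$. Also, by (3), every $h\in I_z$ is $O(w_0)$ near $z$.

Let $G_z$ be the image of $C$ in $I_z/\mathfrak m_zI_z$. It has $0$ in its interior. Let $C'\supset C$ be the set (6) with $p=0$. By the Chinese remainder theorem and $\Pi_N+I=\Pi$, some $h\in\Pi_N$ lies in every $I_z$, $z\in Z$, and has prescribed values on $S$. Step 3 then shows that strict elements are dense in $C'$.

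Let $q\in C'$ be strict. Choose $q_z\in C$ with $q-q_z\in\mathfrak m_zI_z$, and $q_{zk}\in K_k$ tending to $q_z$. The spaces $I(Y_{zk})\cap\Pi_N$ tend to the spaces $I_z\cap\Pi_N$, whose annihilators in $\Pi_N^*$ are independent. Hence there are again $q_k\to q$ in $\Pi_N$ with $q_k=q_{zk}$ on every $Y_{zk}$, $z\in Z$.

The polynomials $F_k=\pi_{zk}(q_k-q_{zk})$ lie in $I(Y_k)$ and tend to an element of $\mathfrak m_zI$. We can therefore take all $a_j(z)=0$ in (7). This gives (5), and the end of Step 4 shows that $q\in C$. ∎

EXAMPLE 3. The hypothesis on the leading coefficients cannot be dropped. Take $\Pi_1$ on $[0,1]\times[-1,1]$, with

$$\mu_k=\mu_0=|y|-1-x,\qquad\nu_0=|y|+x,\qquad\nu_k=|y|+\max(x-1/k,0).$$

Here $Z=\emptyset$ and $K_0=\{cx:|c|\le1\}$, but $K_k=\{cx:-1\le c\le0\}$ for $k\ge1$.

Unlike the intervals in (1), the sets $G_z$ cannot always be chosen freely.

**THEOREM 3.** *Let $Z$ be finite, let the $I_z$ be Hermite with $\Pi_N+\bigcap I_z=\Pi$, and let the set $C$ in (6) be nonempty.*

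(a) *$C$ is a limit range if each $z\in Z$ satisfies one of the following:*

- *$G_z$ is the whole space;*
- *$z$ is interior to $X$ and $\gamma(I_z)=d$;*
- *$z$ is interior to $X$, $d=2$ and $\gamma(I_z)=3$.*

(b) *Suppose that for some $z$ we have $\gamma(I_z)\ge d+2$, and that $G^*=\{[q-p]_z:q\in C\}$ has interior. Among the nonempty compact convex subsets of $G^*$, those which give a limit range when substituted for $G_z$ are nowhere dense in the Hausdorff metric.*

*Proof.* (a) By a diagonal argument, a Hausdorff limit of limit ranges is a limit range. As $K_0$ is compact, we may therefore assume that each $G_z$ is given by finitely many inequalities $\ell_j\le\beta_j$, with $\ell_j\ne0$. There are none when $G_z$ is the whole space.

Regard $\ell_j$ as a functional on $I_z$; its kernel is an ideal. Lemma 3 of Appendix 2, or the Hermite property if there are no inequalities, provides sets $Y_{zk}$ and points $y_{jk}$ with

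$$I(Y_{zk})\to I_z,\qquad I(Y_{zk}\cup\{y_{jk}\})\to\ker\ell_j.$$

Fix $j$. Choose $u\in I_z$ with $\ell_j(u)=1$, and $u_k\in I(Y_{zk})$ of bounded degree tending to $u$. Then $u_k(y_{jk})\ne0$ for large $k$; put $c_{jk}=1/u_k(y_{jk})$.

Let $g_k\in I(Y_{zk})\cap\Pi_N$ tend to $g$, and put $t_k=c_{jk}g_k(y_{jk})$. Then $g_k-t_ku_k\in I(Y_{zk}\cup\{y_{jk}\})$. If the $t_k$ were unbounded we would get $u\in\ker\ell_j$. So they are bounded, and passing to the limit gives $t_k\to\ell_j(g)$.

The spaces $U_k=\Pi_N\cap\bigcap I(Y_{zk})$ tend to $\Pi_N\cap\bigcap I_z$. Let $P_k$ consist of the $q\in p+U_k$ satisfying, for all $z$ and $j$,

$$c_{jk}(q-p)(y_{jk})\le\beta_j+\eta_k.$$

Choose $\eta_k\to0$ by projecting $C-p$ onto $U_k$, as in Theorem 1, and apply Appendix 1.

(b) The set obtained by substituting $G\subset G^*$ is carried onto $G$ by a fixed affine map. By Appendix 3, the $G$ which give limit ranges, and their limits, can be covered by $\exp O(\varepsilon^{-d/2})$ balls of radius $\varepsilon$.

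For small $\delta>0$, a given neighborhood of $G$ contains $(1-\delta)G+\delta G'$ for all nonempty compact convex $G'\subset G^*$. The distances between these sets are $\delta$ times those between the $G'$. By Bronshtein [4], covering the compact convex subsets of a ball in $\mathbb R^\gamma$, $\gamma\ge2$, requires at least $\exp(c\varepsilon^{-(\gamma-1)/2})$ balls of small radius $\varepsilon$, with $c>0$. Since $\gamma(I_z)-1>d$, the assertion follows. ∎

**COROLLARY.** *Let $X$ be the closed unit ball, $\nu_0(x)=-\mu_0(x)=|x|$, and $I$ an ideal at $0$ containing $\mathfrak m_0^N$. Consider the property that every nonempty set $\{q\in K_0\cap I:[q]_0\in G\}$, with $G$ closed and convex, is a limit range.*

(i) *For $d=2$ it holds if and only if $\gamma(I)\le3$.*

(ii) *For $I=\mathfrak m_0^j$, $1\le j\le N$, it holds if and only if $d=1$, or $j=1$, or $d=j=2$.*

*Proof.* Here $K_0$ contains a neighborhood of $0$ in $I\cap\Pi_N$. This space maps onto $I/\mathfrak m_0I$, since $\mathfrak m_0^{N+1}\subset\mathfrak m_0I$. So (i) follows from Theorem 3. The ideal $\mathfrak m_0^j$ is Hermite, as is seen by shrinking a unisolvent set for $\Pi_{j-1}$ to $0$. It has $\binom{j+d-1}{j}$ generators, which gives (ii). ∎

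In the plane, then, an arbitrary convex constraint can appear on the gradient, or on the Hessian when the gradient vanishes. At third order most convex constraints cannot appear. We have not decided the case $\gamma(I)=d+1$ for $d\ge3$, nor described the exceptional sets in Theorem 3(b).

### APPENDIX 1: IMPOSING CONDITIONS NEAR THE CONTACT SET

Here $V$ and $X$ are arbitrary.

**LEMMA 1.** *Let $C\subset K_0$ be nonempty and compact. Let $P_k\subset V$ be defined by finitely many conditions $q(y)\ge\alpha$ or $q(y)\le\beta$, at points $y$ whose greatest distance from $Z$ tends to $0$. Suppose that $\operatorname{dist}(q,P_k)\to0$ for $q\in C$, and that every accumulation point in $K_0$ of a sequence $q_k\in P_k$ belongs to $C$. Then $C$ is a limit range.*

*Proof.* By compactness, $\varepsilon_k=\max_{q\in C}\operatorname{dist}(q,P_k)\to0$. The compact sets

$$D_k=\{q\in P_k:\mu_0-\varepsilon_k\le q\le\nu_0+\varepsilon_k\}$$

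are nonempty for large $k$ and tend to $C$. Let $\delta_k$ be $\varepsilon_k$ plus the largest value of $\nu_0-\mu_0$ at the points used in $P_k$. Then $\delta_k\to0$. Define

$$\mu_k=\min\Big(\mu_0+\delta_k,\ \min_{q\in D_k}q\Big),\qquad\nu_k=\max\Big(\nu_0-\delta_k,\ \max_{q\in D_k}q\Big).$$

These restraints are continuous, and $D_k\subset K_k$. We have $\mu_0-\varepsilon_k\le\mu_k\le\mu_0+\delta_k$ and $\nu_0-\delta_k\le\nu_k\le\nu_0+\varepsilon_k$. At a point $y$ used in $P_k$, the choice of $\delta_k$ gives $\mu_k(y)=\min_{D_k}q(y)$ and $\nu_k(y)=\max_{D_k}q(y)$. Hence $K_k=D_k$. ∎

### APPENDIX 2: LIMITS OF IDEALS

All limits here are taken among ideals of finite codimension whose complex zeros lie in $X$. The convergence is metrizable, so diagonal arguments are available. The first lemma is a standard compactness property.

**LEMMA 2.** *A sequence of such ideals $I_k$ of codimension $r$ has a convergent subsequence. If their zeros tend to $z$, the limit is an ideal at $z$.*

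*Proof.* A composition series of $\Pi/I_k$ shows that $I_k\supset\mathfrak m_{y_1}\cdots\mathfrak m_{y_r}$ for some zeros $y_i$ of $I_k$. Each monomial of degree $r$ is the leading form of a product of linear factors in this product of ideals. Division by these in a fixed order gives a linear projection $\rho_k:\Pi\to\Pi_{r-1}$ with $F-\rho_kF\in I_k$. It depends continuously on the $y_i$.

Pass to a subsequence along which the $y_i$ converge, so that $\rho_k\to\rho$, and along which $I_k\cap\Pi_{r-1}\to U$. Then $I_k=\rho_k^{-1}(I_k\cap\Pi_{r-1})$ tends to $\rho^{-1}(U)$. The limit is an ideal of codimension $r$ containing the product of the limiting maximal ideals. ∎

To identify a limit of known codimension, it is thus enough to prove one inclusion for every accumulation point. In particular, if finitely many sequences tend to ideals at distinct points, their intersections tend to the intersection. Zeros of $I_k$ accumulate only at zeros of the limit $I$. If $\Pi_N+I=\Pi$, transversality gives $I_k\cap\Pi_N\to I\cap\Pi_N$.

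Call an ideal $I$ at $z$ *flexible* if the following holds. For any finitely many ideals $J_j$ with $\mathfrak m_zI\subset J_j\subset I$ and $\dim I/J_j=1$, there are $Y_k\subset X$ and $y_{jk}\in X$ such that

$$I(Y_k)\to I,\qquad I(Y_k\cup\{y_{jk}\})\to J_j.$$

**LEMMA 3.** *Let $I$ be an ideal at an interior point $z$ of $X$.*

(a) *If $I$ is Hermite and $\gamma(I)=d$, then $I$ is flexible.*

(b) *If $d=2$, then $I$ is Hermite, and it is flexible if $\gamma(I)\le3$.*

The Hermite assertion in (b) is not claimed as new; see de Boor and Shekhtman [3]. We obtain it along the way, by a variant of the perturbation of commuting matrices due to Motzkin and Taussky [13].

*Proof.* Let $I$ have codimension $r$. Suppose $I_t\to I$ along a sequence $t\to0$, and that all primary components of $I_t$ are Hermite. Then $I$ is Hermite, by a diagonal argument.

Let $I'_t$ be the component of $I_t$ at a point $z_t$. The ideal $\mathfrak m_{z_t}I_t$ has codimension $r+\gamma(I'_t)$, which is bounded, and each of its accumulation points contains $\mathfrak m_zI$. Hence eventually

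$$\gamma(I'_t)\le\gamma(I).\tag{8}$$

We claim that if equality holds and the $I'_t$ are flexible, then $I$ is flexible. In that case $\mathfrak m_{z_t}I_t\to\mathfrak m_zI$. Take polynomials forming a basis of $J_j$ modulo $\mathfrak m_zI$, approximate them from $I_t$, and add their span to $\mathfrak m_{z_t}I_t$. This gives ideals $J_{jt}\to J_j$ of codimension one in $I_t$, differing from $I_t$ only at $z_t$. Apply flexibility to $I'_t$, add nodes for the other components, and diagonalize. This proves the claim.

(a) The maximal ideal of an interior point $y$ is flexible: take $Y_k=\{y\}$ and let the extra points approach $y$ along lines. Now apply the claim with $I_t=I(Y_t)$.

(b) We use induction on $r$; the case $r=1$ has just been treated. Take $z=0$, $\mathfrak m=\mathfrak m_0$, and real linear coordinates $x,y$. Multiplication by $x$ and $y$ defines commuting nilpotent operators $A,B$ on $\Pi/I$. Put $\Sigma=\ker A\cap\ker B$. The Koszul complex of $A,B$ has Euler characteristic $0$ and homology of dimensions $1$, $\gamma(I)$, $\dim\Sigma$. Thus

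$$\gamma(I)=1+\dim\Sigma.\tag{9}$$

Suppose $\dim\ker A\ge2$. Refine the filtration of $\ker A$ by the spaces $\ker A\cap\operatorname{im}A^j$ to a complete $B$-invariant flag. Choose a basis adapted to this flag, taking each new vector in $\Sigma$ whenever possible. This basis contains a basis of $\Sigma$, and it extends by chains to a Jordan basis for $A$. Let $E$ be the projection onto one Jordan block along the others. If $\ker A\ne\Sigma$, choose the block so that $E\Sigma=0$.

The operators $A$ and $B+tE$ commute. Every complex eigenspace of $B+tE$ is $A$-invariant, and so meets the complexification of $\ker A$ nontrivially. On $\ker A$, the operator $B$ is strictly triangular and $E$ is diagonal of rank one. Hence the eigenvalues of $B+tE$ are $0$ and $t$, and both occur. The ideals

$$I_t=\{F\in\Pi:F(A,B+tE)1=0\}$$

are kernels of maps tending to the quotient map, so $I_t\to I$. For small $t\ne0$ they have two components, at $(0,0)$ and $(0,t)$, each of codimension less than $r$.

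If $r>1$, the linear parts of the elements of $I$ do not span both coordinates. Choose $x$ so that they are all multiples of $x$. Then $\dim\ker A=\dim\Pi/(I+(x))\ge2$. The construction and the induction hypothesis show that $I$ is Hermite. By (a), only flexibility for $\gamma(I)=3$ remains.

Suppose $\ker A\ne\Sigma$ for some choice of coordinates. Both $A$ and $B+tE$ annihilate $\Sigma$. By (8) and (9), the component of $I_t$ at $0$ has exactly three generators for small $t$. It is flexible by induction, and the claim applies.

We may therefore assume $\dim\Pi/(I+(x))=2$ for every nonzero real linear form $x$. Then $I\subset\mathfrak m^2$, and the quadratic parts of its elements have no common real linear factor. We assert that there are $f,g\in I$, of orders $2$ and $j\ge2$, with coprime lowest forms and

$$I\subset(f)+\mathfrak m^j.\tag{10}$$

If the quadratic parts span at least two dimensions, two of them are coprime, and we take $j=2$. Otherwise they are multiples of a definite form, the quadratic part of some $f\in I$. The ideal $(f)+\mathfrak m^j$ has codimension $2j-1$, so there is a largest $j$ satisfying (10). Choose $g\in I$ outside $(f)+\mathfrak m^{j+1}$, and subtract a multiple of $f$ to put it in $\mathfrak m^j$. Its lowest form is not divisible by the definite form, and so is coprime to it.

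The component at $0$ of $(f,g)$ has codimension $2j$. It is properly contained in $I$, because $\gamma(I)=3$. With (10) this gives $r=2j-1$. Thus some ideal $J$, with $\mathfrak mI\subset J\subset I$ and $\dim I/J=1$, has $\gamma(J)=2$.

The same is then true of a dense set of such $J$. Indeed, if $u,v$ span $J$ modulo $\mathfrak mI$, then

$$\mathfrak mJ=\mathfrak m^2I+\operatorname{span}\{xu,yu,xv,yv\}.$$

So attaining the least possible value $\gamma(J)=2$ is a maximal rank condition on $u,v$.

Fix $Y_k$ with $I(Y_k)\to I$. Let $J$ belong to this dense set, with local generators $u,v$. Choose $u_k,v_k\in I(Y_k)$ of bounded degree tending to them. By conservation of intersection multiplicity, the equations $u_k=v_k=0$ have $r+1$ complex solutions near $0$, counting multiplicities, and these tend to $0$. The $r$ real nodes are among them, so the remaining solution is also real.

Let $J_k$ be the intersection of the components of $(u_k,v_k)$ at these solutions. Each accumulation point of $J_k$ is an ideal at $0$ of codimension $r+1$ containing $u,v$. Hence $J_k\to J$. Either $J_k=I(Y_k\cup\{y_k\})$, or $J_k$ has a double point at one node. In the second case it is a limit of ideals $I(Y_k\cup\{y\})$, as $y$ approaches that node along a line.

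Thus $J$ is a limit of ideals $I(Y_k\cup\{y_k\})$. For the fixed sequence $Y_k$, the $J$ with this property form a closed set. So all $J$ have it, and $I$ is flexible. ∎

### APPENDIX 3: COUNTING LIMIT RANGES

We use two published results.

1. The Yomdin–Gromov lemma (see [2]). A semialgebraic subset of $[-1,1]^n$ of dimension at most $d$ is a union of images of $C^2$ maps $(0,1)^d\to\mathbb R^n$ whose derivatives through order two are bounded by $1$. The number of maps is bounded in terms of $n$, $d$, and the number and degrees of the defining polynomials.
2. Bronshtein's theorem [4]. The convex functions on $[0,1]^d$ with a given bound and a given Lipschitz constant can be covered by $\exp O(\varepsilon^{-d/2})$ uniform balls of radius $\varepsilon$.

**LEMMA 4.** *For fixed $\mu_0,\nu_0$ on $X\subset\mathbb R^d$, the limit ranges in $\Pi_N$ can be covered by $\exp O(\varepsilon^{-d/2})$ Hausdorff balls of radius $\varepsilon$, as $\varepsilon\to0$.*

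*Proof.* By the widening in Step 1, it suffices to cover the restricted ranges $K$ that have interior and lie in a fixed ball. By John's theorem [14], $K=p+T(D)$, where $T:\mathbb R^n\to\Pi_N$ is linear and invertible, and $D$ lies between the balls of radii $1$ and $n$ about $0$. Both $p$ and $T$ are bounded.

Write $(Tu)(x)=\langle u,\theta(x)\rangle$. The vector $\theta(x)$ never vanishes, and its coordinates belong to $\Pi_N$. Hence

$$\Lambda=\{\pm\theta(x)/|\theta(x)|:x\in\mathbb R^d\}$$

is semialgebraic, of dimension at most $d$ and of complexity bounded independently of $T$. Parametrize it by a fixed number of maps $\psi_i$ as above, and put

$$H_i(t)=\max_{u\in D}\langle u,\psi_i(t)\rangle,\qquad\text{so that }1\le H_i\le n.$$

Since $K$ is defined by bounds on values,

$$D=\{u:\langle u,\psi_i(t)\rangle\le H_i(t)\text{ for all }i,t\}.$$

The $H_i$ and the coordinates of the $\psi_i$ are uniformly bounded and Lipschitz. They become convex on adding a fixed multiple of $|t|^2$. So the data $(p,T,\psi_i,H_i)$ fall into $\exp O(\varepsilon^{-d/2})$ classes of diameter $\varepsilon$.

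Let $D,D'$ have data in the same class. For $u\in D$,

$$\langle u,\psi_i'\rangle\le H_i'+c\varepsilon\le(1+c\varepsilon)H_i',$$

with $c$ depending only on $n$. Thus $D\subset(1+c\varepsilon)D'$, and symmetrically. The corresponding ranges are at distance $O(\varepsilon)$. ∎
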